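\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{An Elementary Proof of Neural-Operator Backstepping Stabilization
for a Parabolic Equation with an Analytic Moving Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the approximation and stabilization theorems
of Yan, Liu and Han for a one-dimensional parabolic equation with a prescribed
moving boundary. As in their work, the boundaries are uniformly analytic and
bounded away from zero, and either the horizon is finite or the boundaries have
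a common period. A partial sum of the kernel series satisfies the boundary
conditions exactly and leaves a single small term in the kernel equation. Once
the moving boundary is replaced by its interpolant, this sum is a polynomial in
the branch and trunk inputs of a DeepONet, so that only monomials remain to be
approximated. Neither continuity of the kernel operator nor a universal
approximation theorem is used. The decay estimates follow, with the original
constants, without an inverse kernel. As a by-product, periodicity can be
dropped on the infinite horizon if the sensors move with time.
\end{abstract}

\noindent{\bf Key words:} parabolic equation; moving boundary; backstepping;
DeepONet; polynomial approximation.

\section{Introduction}
\subsection{Background}
Backstepping stabilizes a parabolic equation through a Volterra transformation
whose kernel solves an auxiliary partial differential equation \cite{KS}. When
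the domain moves, the kernel depends on time. Izadi, Abdollahi and Dubljevic
\cite{IAD} constructed it by successive integration for analytic moving
boundaries.

A neural operator (NO), such as the DeepONet of \cite{Lu}, can take the place of
a kernel solver. Krstic, Bhan and Shi \cite{KBS} showed that, on a fixed domain,
stability persists when the approximate kernel has small error and small
residuals. Vazquez and Krstic \cite{VK} obtained a simpler target system under a
different hypothesis, a small error in the feedback gain. Lyu, Biccari and Wang
\cite{LBW} considered time-dependent kernels on a fixed domain. In each of these
works the network comes from the universal approximation theorem for operators.

Yan, Liu and Han \cite{YLH} treated moving boundaries. They single out two main
theorems: a decay estimate on finite horizons \cite[Theorem 3.4]{YLH}, and the
existence of an accurate time-periodic DeepONet kernel
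\cite[Theorem 3.7]{YLH}. Together these yield uniform exponential stability for
periodic boundaries \cite[Theorem 3.8]{YLH}. Their proof takes the convergence
of the kernel series from \cite{IAD}, derives continuity of the kernel operator
from the Gagliardo--Nirenberg inequality, transfers this operator to a circle,
and applies universal approximation. An inverse kernel is then estimated for the
Lyapunov analysis.

\subsection{Contributions and Novelties}
We prove both main theorems of \cite{YLH}, without using any lemma of that paper
or the convergence theorem of \cite{IAD}.

(1) One construction gives the DeepONet for uniformly analytic boundaries
bounded away from zero, in both the finite-horizon and the periodic case
(Theorem \ref{thm:approx}, which contains \cite[Theorems 3.2 and 3.7]{YLH}). We
truncate the series, interpolate the boundary, and replace monomials by
networks. The continuity lemma, the Gagliardo--Nirenberg inequality, the
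transfer to the circle and the universal approximation theorem all drop out. The
construction also controls the derivatives of the network, which the statement
requires and uniform approximation alone does not supply
(Remark \ref{rem:derivatives}).

(2) For any sufficiently accurate kernel we recover the decay estimates with
unchanged constants (Theorems \ref{thm:decay} and \ref{thm:periodic}, which
contain \cite[Theorems 3.4, 3.6 and 3.8]{YLH}). The Lyapunov functional is that
of \cite{KBS,YLH}. The saving here is that no inverse kernel is introduced, and
one inequality for the primitive of a function gives every bound.

(3) If the network may sample the boundary on a short window ahead of the
current time, the same argument gives uniform exponential stability without
periodicity (Corollary \ref{cor:sliding}).

The tools are not new. Successive integration with majorants for time-analytic
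kernels goes back to Colton \cite{Colton}, and truncated series are used to
compute kernels in \cite{VCQK}. That each term of the series is a polynomial in
the derivatives of the boundary is observed in \cite{YLH}, where it serves to
prove continuity. The sine--cosine trunk input is also due to \cite{YLH}.
Interpolation of sensor values appears in the analysis of physics-informed
DeepONets \cite{DM,Yang}, and the passage from monomials to networks is taken
from \cite{LLPS,Pinkus}. Our observation is that the truncated series itself
provides the branch--trunk structure, so that the kernel operator need not be
studied.

\subsection{Organization}
Section \ref{sec:pre} states the problem and the accuracy requirement. Section
\ref{sec:main} contains the proofs, and Section \ref{sec:con} closes with their
scope.

\section{Preliminaries}\label{sec:pre}
This section recalls the setting of \cite{IAD,YLH}. Let $\alpha,\lambda_0>0$.
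The substitution $u=v\,e^{\dot l(t)x/(2\alpha)}$ takes the equation
$u_t=\alpha u_{xx}-\dot l u_x+\lambda_0u$, with $u(0,t)=0$ and Neumann control
at $x=l(t)$, to the plant
\begin{equation}\label{eq:plant}
\begin{cases}
v_t=\alpha v_{xx}+\lambda(x,t)v, \qquad 0<x<l(t),\\
v(0,t)=0,\\
v_x(l(t),t)+\frac{\dot l(t)}{2\alpha}v(l(t),t)=U(t),
\end{cases}
\qquad \lambda(x,t):=\lambda_0-\frac{\dot l^2(t)+2\ddot l(t)x}{4\alpha}.
\end{equation}
The boundary $l$ ranges over a family $\mathcal U$ of smooth functions on
$I=[t_0,T]$ or $I=[0,\infty)$.

\begin{assumption}\label{as:analytic}
There are $l_*,l^*,\bar D>0$ such that $l_*\le l(t)\le l^*$ and
$|l^{(j)}(t)|\le\bar D^{j+1}j!$ for all $l\in\mathcal U$, $t\in I$ and $j\ge0$.
\end{assumption}

This covers the families in \cite{YLH}. They are compact sets of positive
functions, which gives $l_*$, and they share one constant $\bar D$ (see the
proof of \cite[Lemma 3.1]{YLH}). The next assumption is used only where stated.

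\begin{assumption}\label{as:periodic}
$I=[0,\infty)$, and all $l\in\mathcal U$ have a common period $P>0$.
\end{assumption}

Fix a tuning parameter $c\ge0$ and put $a:=\lambda+c$. A kernel
$\hat k(x,y,t)$ on $0\le y\le x\le l(t)$ defines the feedback
\begin{equation}\label{eq:control}
U(t)=\int_0^{l(t)}\Big[\frac{\dot l(t)}{2\alpha}\hat k+\hat k_x\Big](l(t),y,t)\,
v(y,t)\,dy+\hat k(l(t),l(t),t)\,v(l(t),t)
\end{equation}
and has the residuals
\begin{equation}\label{eq:res}
\delta_0:=a(x,t)+2\alpha\frac{d}{dx}\hat k(x,x,t),\qquad
\delta_1:=\hat k_t-\alpha(\hat k_{xx}-\hat k_{yy})+a(y,t)\hat k .
\end{equation}
The kernel equation asks that $\delta_0=\delta_1=0$ and that the kernel vanish
at $y=0$.

A capital letter denotes the same kernel in the variables $\xi=(x+y)/l(t)$ and
$\eta=(x-y)/l(t)$, which range over the fixed triangle
$\bar S=\{0\le\eta\le\xi\le2-\eta\}$. In these variables,
\begin{equation}\label{eq:resfixed}
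\begin{aligned}
\delta_0(\xi,t)&=a\big(\tfrac{l\xi}{2},t\big)+\tfrac{4\alpha}{l}\hat K_\xi(\xi,0,t),\\
\delta_1(\xi,\eta,t)&=\hat K_t-\tfrac{4\alpha}{l^2}\hat K_{\xi\eta}
-\tfrac{\dot l}{l}(\xi\hat K_\xi+\eta\hat K_\eta)
+a\big(\tfrac{l(\xi-\eta)}{2},t\big)\hat K .
\end{aligned}
\end{equation}

The exact kernel is easiest to write in the unscaled variables
$p=(x+y)/2=l\xi/2$ and $q=(x-y)/2=l\eta/2$. With $L:=\partial_t+a(p-q,t)$, where
$\partial_t$ is taken at fixed $p$ and $q$, we have
$\delta_1=L\hat k-\alpha\hat k_{pq}$. Successive integration gives
\begin{equation}\label{eq:series}
k:=\sum_{n\ge0}k_n,\qquad
k_0:=-\frac1{2\alpha}\int_q^p a(s,t)\,ds,\qquad
k_{n+1}:=\frac1\alpha\int_q^p\!\!\int_0^q(Lk_n)(p',q',t)\,dq'\,dp'.
\end{equation}
Convergence is proved in Lemma \ref{lem:truncate}. We write $K_l$ for $k$ in the
variables $(\xi,\eta,t)$. Under this change, $\partial_t$ becomes
$\partial_t-(\dot l/l)(\xi\partial_\xi+\eta\partial_\eta)$, and an integration
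by parts turns \eqref{eq:series}, term by term, into the series
\cite[(3.2)--(3.3)]{YLH}. Thus $K_l$ is the kernel of that paper.

\begin{definition}
Let $\hat K$ be of class $C^1$ on $\bar S\times I$, with continuous second
derivatives in $(\xi,\eta)$. It is \emph{$\varepsilon$-accurate} for $l$ on $I$
if $\hat K(\xi,\xi,t)=0$ and
\begin{equation}\label{eq:accurate}
|K_l-\hat K|+|\delta_0|+|\delta_1|<\varepsilon\qquad\text{on }\bar S\times I .
\end{equation}
\end{definition}

This is condition (3.8) of \cite{YLH}. In the notation used there,
$\hat{\mathcal M}(l)=(\hat K,\delta_0,\delta_1)$ and $\mathcal M(l)=(K_l,0,0)$.

\section{Stabilization via NO-based controller}\label{sec:main}
We first construct accurate DeepONet kernels and then show that every
sufficiently accurate kernel stabilizes \eqref{eq:plant}.

\subsection{Polynomial and neural approximation of the kernel}
Fix a smooth activation $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial,
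for example $\tanh$. A \emph{network} is a finite linear combination of
functions $X\mapsto\sigma(\omega\cdot X+\theta)$, so one hidden layer will
suffice. A DeepONet with sensors $s_j\in I$, branch networks $b_i$ and trunk
networks $g_i$ is a finite sum
\begin{equation}\label{eq:don}
\hat K_l(\xi,\eta,t)=\sum_i b_i(\mathbf l)\,g_i(\xi,\eta,z(t)),\qquad
\mathbf l:=(l(s_j))_j .
\end{equation}
We treat two cases together:
\begin{itemize}
\item[(F)] $I=[t_0,T]$ and $z(t)=t$;
\item[(P)] Assumption \ref{as:periodic} holds and
$z(t)=\big(\cos\frac{2\pi t}{P},\sin\frac{2\pi t}{P}\big)$.
\end{itemize}
For a polynomial $F$ in $r+3$ variables, write
$F[l]:=F(\xi,\eta,l(t),\dot l(t),\dots,l^{(r)}(t))$.

\begin{lemma}\label{lem:truncate}
Let Assumption \ref{as:analytic} hold. The series \eqref{eq:series} converges
uniformly to a solution of the kernel equation, and $|K_l|\le M$ for a constant
$M$ depending only on $\alpha,\lambda_0,c,l^*,\bar D$. For every
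$\varepsilon>0$ there is a polynomial $F$, vanishing at $\xi=\eta$, such that
$F[l]$ is $\varepsilon$-accurate on $I$ for all $l\in\mathcal U$.
\end{lemma}

\begin{proof}
Every $k_n$ vanishes at $p=q$. For $n\ge1$ it also vanishes at $q=0$ and
satisfies $\alpha\partial_p\partial_qk_n=Lk_{n-1}$, while
$\partial_p\partial_qk_0=0$. Hence the residuals of $k_0+\dots+k_N$ telescope to
\begin{equation}\label{eq:telescope}
\delta_0=0,\qquad \delta_1=Lk_N .
\end{equation}
By \eqref{eq:series}, this partial sum is a fixed polynomial in $p=l\xi/2$,
$q=l\eta/2$ and $\dot l,\dots,l^{(N+2)}$. It therefore has the form $F[l]$, with
$F=0$ at $\xi=\eta$. It remains to bound $k_n$ and $Lk_n$.

By Assumption \ref{as:analytic} and the Leibniz rule, there is
$A=A(\alpha,\lambda_0,c,l^*,\bar D)$ with $|\partial_t^ja(y,t)|\le A^{j+1}j!$
for $0\le y\le l^*$. Write $\varphi\ll\Phi$ if
$|\partial_t^j\varphi|\le\Phi^{(j)}(0)$ for all $j\ge0$ and $t\in I$. Then
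$a\ll h$, where $h(s):=A/(1-As)$. Since $h'=h^2$, for a constant $B\ge0$ the
relation $\varphi\ll Bh^n$ implies $L\varphi\ll(n+1)Bh^{n+1}$. Together with
$\int_q^p\int_0^q(p'q')^n\,dq'dp'\le(pq)^{n+1}/(n+1)^2$, this gives by induction
\[
k_n\ll\frac{l^*}{2\alpha}\,\frac{n+1}{n!}\Big(\frac{pq}{\alpha}\Big)^nh^{n+1},
\qquad 0\le q\le p\le l^* .
\]
Consequently, with $C$ depending only on $A,\alpha,l^*$,
\begin{equation}\label{eq:factorial}
|k_n|+|Lk_n|\le C\,\frac{(n+2)^2}{n!}\Big(\frac{A(l^*)^2}{\alpha}\Big)^n .
\end{equation}
The right side is summable, which gives convergence and the bound $M$. By
\eqref{eq:series} and \eqref{eq:factorial}, we may apply $\partial_t$,
$\partial_p$, $\partial_q$ and $\partial_p\partial_q$ termwise, so $k$ has zero
residuals. Finally, \eqref{eq:telescope} and \eqref{eq:factorial} give
\eqref{eq:accurate} for the partial sum when $N$ is large.
\end{proof}

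The next lemma is the classical convergence of Chebyshev and trigonometric
interpolation. We recall the usual aliasing argument (cf.\ \cite{Trefethen}).

\begin{lemma}\label{lem:interp}
Let Assumption \ref{as:analytic} hold, in case {\rm(F)} or {\rm(P)}. Given
$\nu\in\mathbb N$ and $\gamma>0$, there are finitely many sensors $s_j$ and
polynomials $\phi_j$ such that $\tilde l(t):=\sum_jl(s_j)\phi_j(z(t))$ satisfies
$\|l-\tilde l\|_{C^\nu(I)}<\gamma$ for all $l\in\mathcal U$.
\end{lemma}

\begin{proof}
Put $t=\frac{T+t_0}2+\frac{T-t_0}2\cos\vartheta$ in case (F) and
$t=P\vartheta/(2\pi)$ in case (P). As a function of $\vartheta$, $l$ has Fourier
coefficients $c_n$ that decay faster than any power of $|n|$, uniformly on
$\mathcal U$. Let $\tilde l$ be its trigonometric interpolant of degree $m$ at
$\vartheta_j=2\pi j/(2m+1)$, $0\le j\le2m$. It has the stated form; in case (F)
this is because it is even in $\vartheta$. Interpolation keeps the modes with
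$|n|\le m$ and replaces every other mode by one of order at most $m$. As a
function of $t$, a mode of order at most $n$ has $C^\nu$ norm $O(n^{2\nu})$. In
case (F), where the modes are Chebyshev polynomials, this follows from Markov's
inequality $\|Q'\|_\infty\le(\deg Q)^2\|Q\|_\infty$ on $[-1,1]$. Thus
$\|l-\tilde l\|_{C^\nu}\le C\sum_{|n|>m}n^{2\nu}|c_n|$, which tends to zero
uniformly on $\mathcal U$.
\end{proof}

We can now prove the approximation theorem.

\begin{theorem}\label{thm:approx}
Let Assumption \ref{as:analytic} hold, in case {\rm(F)} or {\rm(P)}. For every
$\varepsilon>0$ there is a DeepONet \eqref{eq:don} such that $\hat K_l$ is
$\varepsilon$-accurate on $I$ for all $l\in\mathcal U$. In case {\rm(P)},
$\hat K_l$ and both of its residuals are $P$-periodic in $t$.
\end{theorem}

\begin{proof}
Take $F$ from Lemma \ref{lem:truncate} with accuracy $\varepsilon/2$. The
coefficients in \eqref{eq:resfixed} are bounded uniformly on $\mathcal U$. It
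therefore suffices to approximate $F[l]$ in $C^2(\bar S\times I)$, uniformly on
$\mathcal U$, by DeepONets that vanish at $\xi=\eta$.

Polynomials are Lipschitz on bounded sets, so Lemma \ref{lem:interp} with
$\nu=r+2$ makes $F[\tilde l]$ as close to $F[l]$ in $C^2$ as we wish. The time
derivative of a polynomial in $z(t)$ is again such a polynomial. Hence
$F[\tilde l]$ is a fixed polynomial in $(\mathbf l,\xi,\eta,z)$. Expanding it
and subtracting its value at $\xi=\eta$, which is zero, we get
\begin{equation}\label{eq:monomials}
F[\tilde l]=\sum_iB_i(\mathbf l)\,\big[G_i(\xi,\eta,z(t))-G_i(\eta,\eta,z(t))\big],
\end{equation}
a finite sum in which $B_i$ and $G_i$ are multiples of monomials.

For a monomial $X^\beta$, choose $\theta$ with $\sigma^{(|\beta|)}(\theta)\ne0$.
Then
\[
\sigma^{(|\beta|)}(\theta)\,X^\beta
=\partial_\omega^\beta\,\sigma(\omega\cdot X+\theta)\big|_{\omega=0}.
\]
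The difference quotients in $\omega$ for this derivative are networks. Since
$\sigma$ is smooth, they converge in $C^2$ on bounded sets of $X$. Replace each
$B_i$ and $G_i$ in \eqref{eq:monomials} by such a network. The bracket becomes a
network in $(\xi,\eta,z)$ that still vanishes at $\xi=\eta$, so we obtain the
required DeepONet. In case (P), time enters \eqref{eq:don} and
\eqref{eq:resfixed} only through $z$, $l$ and their derivatives, which are
$P$-periodic.
\end{proof}

\begin{remark}\label{rem:derivatives}
In \cite{YLH}, following \cite{KBS}, universal approximation in the supremum
norm is applied to $\mathcal M(l)=(K_l,0,0)$. This produces three outputs, but
does not by itself make the last two equal to the residuals of the first. Some
control of derivatives is needed, and above it comes from the convergence in
$C^2$.
\end{remark}

\subsection{Decay estimate over a finite horizon}
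Fix $l\in\mathcal U$, let $M$ be any bound for $|K_l|$, and write $\|\cdot\|$
for the norm of $L^2(0,l(t))$. With $\tau:=M+\varepsilon$ and
$\rho:=l^*/\sqrt2$, the constants of \cite{YLH} are
\[
C_D=1+\rho\tau,\qquad C_I=1+\rho\tau e^{\tau l^*},\qquad
\mu_0=\frac{4\alpha}{(l^*)^2}+2c,\qquad C_0=2C_I(1+l^*).
\]
The product $C_0\varepsilon$ increases continuously from $0$ to $\infty$ with
$\varepsilon$. Let $\varepsilon^*>0$ be the point where it equals $\mu_0$. This
number depends only on $\alpha,c,l^*,M$.

\begin{theorem}\label{thm:decay}
Let Assumption \ref{as:analytic} hold, and let $\hat K$ be any
$\varepsilon$-accurate kernel on $[t_0,T]$. For every
$v(\cdot,t_0)\in L^2(0,l(t_0))$, the solution of
\eqref{eq:plant}--\eqref{eq:control} satisfies
\begin{equation}\label{eq:decay}
\|v(\cdot,t)\|\le C_IC_D\,e^{-\frac{\mu_0-C_0\varepsilon}{2}(t-t_0)}\|v(\cdot,t_0)\|,
\qquad t\in[t_0,T].
\end{equation}
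The rate is positive for $\varepsilon<\varepsilon^*$.
\end{theorem}

\begin{proof}
Let $(J\varphi)(x):=\int_0^x|\varphi|$. Since
$(J\varphi)(x)\le\sqrt x\,\|\varphi\|$, we have
\begin{equation}\label{eq:J}
\|J\varphi\|\le\rho\|\varphi\| .
\end{equation}
Set $w:=v-\int_0^x\hat k(x,y,t)v(y,t)\,dy$. As $|\hat k|\le\tau$, we have
$|v-w|\le\tau Jv$. Thus $(Jv)_x\le|w|+\tau Jv$, which integrates to
$Jv\le e^{\tau l^*}Jw$. Now \eqref{eq:J} gives
\begin{equation}\label{eq:equiv}
\|w\|\le C_D\|v\|,\qquad \|v\|\le C_I\|w\| .
\end{equation}

Because $v(0,t)=\hat k(x,0,t)=0$, two integrations by parts give
\[
\partial_x^2\int_0^x\hat kv\,dy-\int_0^x\hat kv_{yy}\,dy
=2v\,\frac{d}{dx}\hat k(x,x,t)+\int_0^x(\hat k_{xx}-\hat k_{yy})v\,dy .
\]
Hence \eqref{eq:plant}--\eqref{eq:res} become
\begin{equation}\label{eq:target}
w_t-\alpha w_{xx}+cw=\delta_0v-\int_0^x\delta_1v\,dy,\qquad
w|_{x=0}=0,\qquad (2\alpha w_x+\dot lw)|_{x=l}=0 .
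\end{equation}
The source term is bounded by $\varepsilon(|v|+Jv)$. The boundary term in
$\frac{d}{dt}\|w\|^2$ is $w(2\alpha w_x+\dot lw)|_{x=l}=0$. Also $|w|\le Jw_x$,
so $\|w\|\le\rho\|w_x\|$. By \eqref{eq:J} and \eqref{eq:equiv},
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|w\|^2
\le-2\alpha\|w_x\|^2-2c\|w\|^2+2\varepsilon(1+\rho)\|v\|\|w\|
\le-(\mu_0-C_0\varepsilon)\|w\|^2 .
\end{equation}
Integrating and using \eqref{eq:equiv} proves \eqref{eq:decay}.
\end{proof}

\begin{remark}\label{rem:weak}
Solutions with $L^2$ data are understood in the usual variational sense. Rescale
$(0,l(t))$ to $(0,1)$ and let $V=\{\varphi\in H^1(0,1):\varphi(0)=0\}$. The
closed loop is given by bilinear forms on $V$ that are measurable in $t$ and
uniformly bounded. They satisfy a uniform G\aa rding inequality, because
$\varphi(1)^2\le2\|\varphi\|\|\varphi'\|$. For such forms, Lions' theorem
\cite[Chapter XVIII]{DL} gives a unique solution in
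$W=L^2(t_0,T;V)\cap H^1(t_0,T;V')\subset C([t_0,T];L^2)$, and the energy
identity holds in $W$. The map $v\mapsto w$ is $C^1$ in $t$, and both it and its
adjoint preserve $V$, the latter because $\hat k(x,0,t)=0$. Hence $w\in W$, the
integrations by parts above give \eqref{eq:target} in weak form by density, and
\eqref{eq:energy} holds for almost every $t$.
\end{remark}

\subsection{Stabilization over an infinite horizon}
The closed loop is \emph{uniformly exponentially stable} if there are $C,\mu>0$
such that $\|v(\cdot,t)\|\le Ce^{-\mu(t-t_0)}\|v(\cdot,t_0)\|$ for all
$t\ge t_0\ge0$ and all $L^2$ data. The constants in \eqref{eq:decay} do not
depend on $t_0$ or $T$. So the periodic DeepONet of Theorem \ref{thm:approx}
already gives this property whenever $\varepsilon<\varepsilon^*$.

For a kernel given on one period only, we count the jumps of $w$, as in
\cite{YLH}.

\begin{theorem}\label{thm:periodic}
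Let Assumptions \ref{as:analytic} and \ref{as:periodic} hold. Let $\hat K$ be
$\varepsilon$-accurate on $[0,P]$, and use its periodic extension from $[0,P)$
in \eqref{eq:control}. Put
\[
d:=\max_{\bar S}|\hat K(\cdot,\cdot,P)-\hat K(\cdot,\cdot,0)|,\qquad
\Gamma:=1+\rho C_Id,\qquad
\mu:=\frac{\mu_0-C_0\varepsilon}{2}-\frac{\ln\Gamma}{P}.
\]
Then $\Gamma\le1+\sqrt2\,\varepsilon l^*C_I$, and
\[
\|v(\cdot,t)\|\le\Gamma C_IC_D\,e^{-\mu(t-t_0)}\|v(\cdot,t_0)\|,\qquad t\ge t_0\ge0 .
\]
In particular, the closed loop is uniformly exponentially stable if $\mu>0$.
When $d=0$, this condition is $\mu_0-C_0\varepsilon>0$.
\end{theorem}

\begin{proof}
The kernel $K_l$ is a limit of functions $F[l]$, so it is $P$-periodic and
$d\le2\varepsilon$. Inequality \eqref{eq:energy} holds between consecutive
multiples of $P$. At such a multiple $v$ is continuous in $L^2$, so $w$ jumps by
at most $d\,Jv$ pointwise. By \eqref{eq:J} and \eqref{eq:equiv}, $\|w\|$ grows
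there by a factor of at most $\Gamma$. The interval $(t_0,t]$ contains at most
$1+(t-t_0)/P$ multiples of $P$, and \eqref{eq:equiv} gives the estimate.
\end{proof}

Lemma \ref{lem:truncate} holds on $[0,\infty)$ without periodicity. In Theorem
\ref{thm:approx}, the restriction to (F) or (P) served only to recover the
derivatives of $l$ from fixed sensors. Moving sensors remove it.

\begin{corollary}\label{cor:sliding}
Let Assumption \ref{as:analytic} hold with $I=[0,\infty)$. For every
$\varepsilon>0$ there are $r\in\mathbb N$, $\Delta>0$ and finitely many networks
$b_i,g_i$ such that
\[
\hat K_l(\xi,\eta,t)=\sum_ib_i\big(l(t),l(t+\Delta),\dots,l(t+r\Delta)\big)\,g_i(\xi,\eta)
\]
is $\varepsilon$-accurate on $[0,\infty)$ for all $l\in\mathcal U$. If
$\varepsilon<\varepsilon^*$, the closed loop
\eqref{eq:plant}--\eqref{eq:control} is uniformly exponentially stable.
\end{corollary}

\begin{proof}
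Take $F$ from Lemma \ref{lem:truncate} with accuracy $\varepsilon/2$. In $F[l]$,
replace each $l^{(j)}(t)$ by the $j$th forward difference quotient with step
$\Delta$. This quotient equals
$\int_{[0,1]^j}l^{(j)}(t+\Delta(u_1+\dots+u_j))\,du$, so it tends to $l^{(j)}$
in $C^2([0,\infty))$ as $\Delta\to0$, uniformly on $\mathcal U$. The result is a
polynomial in $\xi$, $\eta$ and the samples, and it vanishes at $\xi=\eta$.
Replace its monomials by networks as in Theorem \ref{thm:approx}. The
convergence is again in $C^2$, because the samples and their first two time
derivatives are uniformly bounded. Theorem \ref{thm:decay} now applies on every
interval $[t_0,T]$.
\end{proof}

\section{Conclusion}\label{sec:con}
For uniformly analytic boundaries bounded away from zero, the theorems of
\cite{YLH} reduce to two facts. A partial sum of the kernel series is a
polynomial with a small residual, and a small residual preserves the energy
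estimate. The same facts handle nonperiodic boundaries on an infinite horizon,
provided the branch network is re-evaluated on a moving window of samples. As in
\cite{YLH}, the approximation results concern existence. They give no bound on
the network size and no guarantee that training finds an accurate network.

\end{document}
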